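\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
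\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\title{A Least Squares Proof of the Bias Theorem for the Omnibus Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The omnibus embedding places the vertices of several networks in one Euclidean space.
Draves and Sussman showed that, under a heterogeneous latent position model, its rows concentrate uniformly around an explicit rescaling of the latent positions.
We give a short, self-contained proof of this bias theorem.
The embedding solves a least squares problem, and we compare its objective value with that of the claimed limit.
The negative part of the expected omnibus matrix, which is the main obstacle in the original analysis, enters this comparison with a favorable sign.
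One use of the eigenvalue equation then bounds every row.
The proof needs no eigenvectors of the expected matrix, no Davis--Kahan theorem and no indefinite orthogonal alignment, and its only probabilistic tool is Hoeffding's inequality.
For $m$ graphs on $n$ vertices it gives the original rate $m^{3/2}n^{-1/2}\log nm$ for all $n$ and $m$, and the rate $m^{3/4}(n^{-1}\log nm)^{1/2}$ once $n$ exceeds a constant multiple of $m\log nm$.
The same equation yields the accompanying central limit theorem, with the whole covariance in closed form.
\end{abstract}

\section{Introduction}

A multiplex network records several kinds of relationship among the same vertices, with one graph for each kind.
A common first step in analyzing such data is to represent each vertex of each graph by a point in $\R^d$.
The omnibus embedding of Levin et al.\ (2017) does so with a single eigendecomposition, and it is consistent when the layers are random dot product graphs (Young and Scheinerman 2007) with the same latent positions.
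Pantazis et al.\ (2022) extend this theory to correlated layers and more general omnibus matrices.

Draves and Sussman (2020) study layers that differ in distribution.
Under their Eigen-Scaling Random Dot Product Graph (ESRDPG), they find the asymptotic bias of the embedding and bound the residual uniformly over the rows.
This is their main theorem, and they complement it with a central limit theorem.
The difficulty is that the expected omnibus matrix $\tilde\bP$ is indefinite.
The embedding discards the negative eigenvalues, although they are of the same order as those it keeps.

Their proof has two stages.
The first compares the embedding of $\tilde\bP$ with the claimed limit through an indefinite orthogonal matrix, building on Rubin-Delanchy et al.\ (2017) and Agterberg, Tang, and Priebe (2020).
The second compares the observed embedding with that of $\tilde\bP$ through a seven-term expansion, following Levin et al.\ (2017).
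Eleven lemmas are used, and the proofs of five are left to earlier papers.
General row-wise perturbation results address only the second stage, and the closest ones do not apply as stated.
The concise argument of Cape, Tang, and Priebe (2019) combines the Davis--Kahan theorem, a matrix series and approximate commutation, and it requires the discarded eigenvalues to be zero or small.
Liu, Wang, and Wang (2026) use local laws to allow large discarded eigenvalues.
They assume independent noise entries, whereas the omnibus matrix repeats each edge in many blocks.

In this note we replace both stages by one deterministic lemma.
We write $\tilde\bP=\bL_S\bL_S^\top-\bL_T\bL_T^\top$, where $\bL_S$ is the claimed limit, and use the fact that the embedding fits the observed matrix at least as well as $\bL_S$ does.
This bounds the total error by the norm of the noise and the overlap $\bL_T^\top\bL_S$, however large $\bL_T$ is.
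The overlap is a centered sum of independent terms, so it is no harder to control than the noise.

Several ingredients are borrowed.
The factorization of $\tilde\bP$ is due to Draves and Sussman (2020).
The least squares property is classical in multidimensional scaling (Mardia 1978), and Xie and Xu (2020) use it for a single random dot product graph.
Comparing objective values is the usual ``basic inequality'' of least squares theory.
Our passage from Gram matrices to their factors is Lemma 5.4 of Tu et al.\ (2016) with a weaker constant.
Row-wise bounds are drawn from the eigenvalue equation by Lyzinski et al.\ (2014) and Cape, Tang, and Priebe (2019), and our central limit theorem uses vertex exchangeability in the manner of Levin et al.\ (2017).
Our contribution is the direct comparison with $\bL_S$ in the indefinite setting, which removes the need to diagonalize $\tilde\bP$.
We prove every step from textbook facts.

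Section~\ref{sec:background} recalls the embedding and the model.
Section~\ref{sec:results} states the two theorems, and Section~\ref{sec:discussion} comments on the scope of the method.
Appendix~\ref{app:layout} outlines the proofs, which occupy Appendices~\ref{app:first} and~\ref{app:second}.

\section{Background \& the Model}\label{sec:background}

We write $\bM_i$ for the $i$-th row of $\bM$, as a column vector.
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\bM\|_{2,\infty}=\max_i\|\bM_i\|$, so that $\|\bM\bB\|_{2,\infty}\le\|\bM\|_{2,\infty}\|\bB\|$.
As in Draves and Sussman (2020), \emph{with high probability} means with probability at least $1-(nm)^{-2}$.

\subsection{Omnibus Embedding}

\begin{definition}
Let $\bA$ be symmetric, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $\bu_1,\bu_2,\dots$.
Its \emph{spectral embedding} $\mathrm{ASE}(\bA,d)$ has columns $\sqrt{\lambda_a}\,\bu_a$ for $a\in[d]$.
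If there are fewer than $d$ positive eigenvalues, the remaining columns are zero.
The \emph{omnibus matrix} $\tilde\bA$ of symmetric matrices $\bA^{(1)},\dots,\bA^{(m)}\in\R^{n\times n}$ has $(g,k)$ block $(\bA^{(g)}+\bA^{(k)})/2$, and their \emph{omnibus embedding} is $\hat\bL=\mathrm{ASE}(\tilde\bA,d)\in\R^{nm\times d}$.
\end{definition}

Row $h=n(g-1)+i$ of $\hat\bL$ represents vertex $i$ in graph $g$.
Ties in matrix decompositions may be broken in any measurable way.

\subsection{Eigen-Scaling Random Dot Product Graph}

\begin{definition}[Draves and Sussman 2020]
Let $F$ be a distribution on $\R^d$ whose second moment matrix $\Delta$ is diagonal and invertible.
Let $\bC^{(1)},\dots,\bC^{(m)}$ be nonnegative diagonal matrices with $c_0:=\min_a\max_g\bC^{(g)}_{aa}>0$.
Assume that $\bx^\top\by$ and every $\bx^\top\bC^{(g)}\by$ lie in $[0,1]$ for all $\bx,\by\in\mathrm{supp}(F)$.
Draw the rows of $\bX\in\R^{n\times d}$ independently from $F$, and set $\bP^{(g)}=\bX\bC^{(g)}\bX^\top$.
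Given $\bX$, let the $\bA^{(g)}$ be symmetric with zero diagonal, with independent entries $\bA^{(g)}_{ij}\sim\mathrm{Bern}(\bP^{(g)}_{ij})$ for $i<j$ and $g\in[m]$.
We then write $(\{\bA^{(g)}\}_{g=1}^m,\bX)\sim\mathrm{ESRDPG}(F,n,\{\bC^{(g)}\}_{g=1}^m)$.
\end{definition}

Put $\bC_m=m^{-1}\sum_g(\bC^{(g)})^2$ and define the diagonal matrices
\[
\bS^{(g)}=\tfrac12\big(\bC^{(g)}\bC_m^{-1/4}+\bC_m^{1/4}\big),\qquad
\bT^{(g)}=\tfrac12\big(\bC^{(g)}\bC_m^{-1/4}-\bC_m^{1/4}\big).
\]
Let $\delta=\lambda_{\min}(\Delta)$ and $\gamma=\lambda_{\min}(\bC_m^{1/2})$.
Since $\delta\,\bC^{(g)}_{aa}\le\tr(\bC^{(g)}\Delta)=\E[\bX_1^\top\bC^{(g)}\bX_1]\le1$, the model implies
\begin{equation}\label{eq:model}
\|\bX_i\|\le1,\qquad \|\bC^{(g)}\|\le\delta^{-1},\qquad c_0m^{-1/2}\le\gamma\le\delta^{-1}.
\end{equation}
Table~\ref{tab:notation} collects the remaining notation.

\begin{table}[h!]
\centering\small
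\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Definition}\\\hline
$\bL,\ \bL_S,\ \bL_T\in\R^{nm\times d}$ & Matrices with $g$-th blocks $\bX\sqrt{\bC^{(g)}}$, $\bX\bS^{(g)}$, $\bX\bT^{(g)}$\rule{0pt}{2.8ex}\\
$\tilde\bP$ & The omnibus matrix of the $\bP^{(g)}$\\
$\bE^{(g)},\ \bE$ & The noise matrices $\bA^{(g)}-\bP^{(g)}$ and $\tilde\bA-\tilde\bP$\\
$\Delta_S,\ \Delta_T,\ \bar\bS$ & The diagonal matrices $\sum_g(\bS^{(g)})^2\Delta$, $\sum_g(\bT^{(g)})^2\Delta$, $m^{-1}\sum_g\bS^{(g)}$\\
$c,\ C$ & Positive constants depending only on $d$ and $\delta$\\
$C_0$ & A positive constant depending only on $d$, $\delta$ and $c_0$\\\hline
\end{tabular}
\caption{Notation. The values of $C$ and $C_0$ may change between occurrences.}
\label{tab:notation}
\end{table}

\section{Theoretical Results}\label{sec:results}

\subsection{Main Results}

We align $\hat\bL$ with $\bL_S$ by the orthogonal Procrustes rule.
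Take a singular value decomposition $\hat\bL^\top\bL_S=\bV_1\Lambda\bV_2^\top$ and set
\begin{equation}\label{eq:align}
\tilde\bW_n=\bV_1\bV_2^\top,\qquad \bY=\hat\bL\tilde\bW_n,\qquad \bR=\bY-\bL_S.
\end{equation}
Then $\bY^\top\bL_S=\bV_2\Lambda\bV_2^\top$ is symmetric and positive semidefinite.
The first part of the next statement is Theorem 1 of Draves and Sussman (2020), and the second part sharpens it.

\begin{theorem}\label{thm:bias}
Let $(\{\bA^{(g)}\}_{g=1}^m,\bX)\sim\mathrm{ESRDPG}(F,n,\{\bC^{(g)}\}_{g=1}^m)$, with $n$ and $m$ arbitrary.
For $h=n(g-1)+i$,
\begin{equation}\label{eq:bias}
(\hat\bL\tilde\bW_n-\bL)_h=(\bS^{(g)}-\sqrt{\bC^{(g)}})\bX_i+\bR_h,
\end{equation}
and with high probability
\begin{equation}\label{eq:rate}
\max_{h\in[nm]}\|\bR_h\|\le C_0\,m^{3/2}\,\frac{\log nm}{\sqrt n}.
\end{equation}
If moreover $\sqrt{\log(nm)/n}\le c\gamma$, then with high probability
\begin{equation}\label{eq:sharp}
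\max_{h\in[nm]}\|\bR_h\|\le C\gamma^{-3/2}\sqrt{\frac{\log nm}{n}}\le C_0\,m^{3/4}\sqrt{\frac{\log nm}{n}}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:first}.
\end{proof}

To describe the law of the residual, Draves and Sussman split it into a part caused by the edges and a part caused by sampling $\bX$.
Let $\bZ$ be $\mathrm{ASE}(\tilde\bP,d)$, aligned with $\bL_S$ as in \eqref{eq:align}, and put $\bN=\bY-\bZ$ and $\bM=\bZ-\bL_S$.
Let $\circ$ denote the entrywise product, and define $\Gamma\in\R^{d\times d}$ by
\[
\Gamma_{ab}=\frac{\sum_g\bT^{(g)}_{aa}\bS^{(g)}_{bb}}{(\Delta_T)_{aa}+(\Delta_S)_{bb}}.
\]
With expectations taken over $\bx\sim F$, let $\tilde\Sigma_k(\by)=\E[\by^\top\bC^{(k)}\bx\,(1-\by^\top\bC^{(k)}\bx)\,\bx\bx^\top]$ and
\begin{align*}
\Sigma^{(N)}_g(\by)&=\frac14\Delta_S^{-1}\Big[(\bS^{(g)}+m\bar\bS)\tilde\Sigma_g(\by)(\bS^{(g)}+m\bar\bS)+\sum_{k\ne g}\bS^{(k)}\tilde\Sigma_k(\by)\bS^{(k)}\Big]\Delta_S^{-1},\\
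\Sigma^{(M)}_g(\by)&=\E\Big[(\Gamma\circ\bx\bx^\top)^\top\,\bT^{(g)}\by\by^\top\bT^{(g)}\,(\Gamma\circ\bx\bx^\top)\Big].
\end{align*}

\begin{theorem}\label{thm:clt}
Fix $F$, $m$, the weights, $g$ and $i$, and let $h=n(g-1)+i$.
As $n\to\infty$, the pair $\sqrt n(\bN_h,\bM_h)$ converges in distribution to the mixture over $\by\sim F$ of the normal laws with mean zero and covariance $\Sigma_g^{(N)}(\by)\oplus\Sigma_g^{(M)}(\by)$.
In particular, with $\Phi$ the normal distribution function,
\[
\lim_{n\to\infty}\prob[\sqrt n\,\bR_h\le\bx]=\int\Phi\big(\bx;\mathbf 0,\Sigma^{(N)}_g(\by)+\Sigma^{(M)}_g(\by)\big)\,dF(\by)
\]
at every continuity point $\bx$ of the right side.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:second}.
\end{proof}

\subsection{Theoretical Ramifications}

Bound \eqref{eq:sharp} shows that powers of $m$ enter only through $\gamma$.
If each coordinate has weight bounded away from zero in a fixed fraction of the layers, then $\gamma$ is bounded below and the rate is $\sqrt{\log(nm)/n}$.

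Theorem~\ref{thm:clt} recovers Lemma 1 and Theorem 2 of Draves and Sussman (2020), with the same $\Sigma_g^{(N)}$.
They leave $\Sigma_g^{(M)}$ and a cross term $\Sigma_g^{(N,M)}$ implicit.
Such terms can depend on the alignment.
For the alignment \eqref{eq:align}, the first is given above and the second is zero.

\begin{ex}\label{ex:sbm}
In their two-layer block model, $F$ is uniform on $(\sqrt{0.15},\pm\sqrt{0.1})^\top$, $\bC^{(1)}=\bI$ and $\bC^{(2)}=\mathrm{diag}(1,0)$.
The only nonzero entry of $\Gamma$ is $\Gamma_{21}\approx-0.768$.
Hence $\Sigma^{(M)}_g(\by)$ is a multiple of $\be_1\be_1^\top$, with coefficient about $2.7\times10^{-5}$ for $g=1$ and $1.6\times10^{-4}$ for $g=2$.
This agrees with their simulations, in which $\bM$ is small and moves each centroid along a line.
\qed
\end{ex}

\begin{remark}[Alignment]
Draves and Sussman describe their rotation as depending on $\tilde\bA$ and $\tilde\bP$.
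Their construction, like ours, also uses the factor $\bX$ of $\tilde\bP$, and this cannot be avoided.
In Example~\ref{ex:sbm}, changing the sign of the second column of $\bX$ preserves its law and leaves $\tilde\bP$ fixed, but moves every row of $\bL_S$ by a distance that does not shrink with $n$.
\qed
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof separates the roles of the model assumptions.
Lemma~\ref{lem:det} applies to any noisy difference of two Gram matrices.
Diagonality of $\Delta$ and of the weights makes the two factors orthogonal in expectation.
Independence between layers is not used for Theorem~\ref{thm:bias}, since the layers are combined by a union bound.

The argument is suited to dense graphs, which is the setting of the ESRDPG.
It bounds each row of $\bE\bR$ by the Cauchy--Schwarz inequality, a step that becomes wasteful when the edge probabilities tend to zero.
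We do not claim that the exponent $3/4$ in \eqref{eq:sharp} is optimal.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agterberg, J., M. Tang, and C. E. Priebe (2020). Nonparametric two-sample hypothesis testing for random graphs with negative and repeated eigenvalues. Preprint.

Cape, J., M. Tang, and C. E. Priebe (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. \emph{Biometrika} 106. arXiv:1802.00381.

Draves, B. and D. L. Sussman (2020). Bias-variance tradeoffs in joint spectral embeddings. arXiv:2005.02511. Numbering follows the version dated January 2022.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Hoffman, A. J. and H. W. Wielandt (1953). The variation of the spectrum of a normal matrix. \emph{Duke Math. J.} 20.

Levin, K., A. Athreya, M. Tang, V. Lyzinski, Y. Park, and C. E. Priebe (2017). A central limit theorem for an omnibus embedding of multiple random graphs and implications for multiscale network inference. arXiv:1705.09355.

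Liu, F., K. Wang, and W. Wang (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Lyzinski, V., D. L. Sussman, M. Tang, A. Athreya, and C. E. Priebe (2014). Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. \emph{Electron. J. Stat.} 8.

Mardia, K. V. (1978). Some properties of classical multi-dimensional scaling. \emph{Comm. Statist. Theory Methods} 7.

Pantazis, K., A. Athreya, J. Arroyo, W. N. Frost, E. S. Hill, and V. Lyzinski (2022). The importance of being correlated: implications of dependence in joint spectral inference across multiple networks. \emph{J. Mach. Learn. Res.} 23(141).

Rubin-Delanchy, P., J. Cape, M. Tang, and C. E. Priebe (2017). A statistical interpretation of spectral embedding: the generalised random dot product graph. arXiv:1709.05506.

Tu, S., R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}. arXiv:1507.03566.

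Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.

Xie, F. and Y. Xu (2020). Optimal Bayesian estimation for random dot product graphs. \emph{Biometrika} 107.

Young, S. J. and E. R. Scheinerman (2007). Random dot product graph models for social networks. In \emph{Algorithms and Models for the Web-Graph}. Springer.
\par\endgroup

\appendix

\section{Analysis Layout}\label{app:layout}

Theorem~\ref{thm:bias} follows from a factorization of $\tilde\bP$ (Lemma~\ref{lem:factor}), a deterministic bound (Lemma~\ref{lem:det}) and a union bound (Lemma~\ref{lem:conc}).
Theorem~\ref{thm:clt} follows by solving the identity in Lemma~\ref{lem:det} to first order (Lemma~\ref{lem:expand}).
Besides elementary linear algebra and the classical limit theorems, we use three standard facts.
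\begin{enumerate}
\item[(F1)] Symmetric matrices with eigenvalues in non-increasing order satisfy $\|\bA-\bB\|_F^2\ge\sum_a(\lambda_a(\bA)-\lambda_a(\bB))^2$ (Hoffman and Wielandt 1953).
\item[(F2)] A sum of independent centered variables with ranges of lengths $b_j$ exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_jb_j^2)$ (Hoeffding 1963).
\item[(F3)] There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|\bB\|\le2\max_{\bu\in\mathcal N}|\bu^\top\bB\bu|$ for every symmetric $\bB\in\R^{n\times n}$ (Vershynin 2012, Lemmas 5.2 and 5.4).
\end{enumerate}

\section{First Moment}\label{app:first}

We begin with the algebra that identifies the bias.

\begin{lemma}\label{lem:factor}
We have $\tilde\bP=\bL_S\bL_S^\top-\bL_T\bL_T^\top$ and $\sum_g\bT^{(g)}\bS^{(g)}=\mathbf 0$. Moreover,
\[
\sum_g\|\bS^{(g)}\|^2\le Cm,\qquad \bS^{(g)}\succeq\tfrac12\gamma^{1/2}\bI,\qquad \|\bT^{(g)}\|\le\|\bS^{(g)}\|\le C\gamma^{-1/2}.
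\]
\end{lemma}

\begin{proof}
Expanding the definitions gives $\bS^{(g)}\bS^{(k)}-\bT^{(g)}\bT^{(k)}=(\bC^{(g)}+\bC^{(k)})/2$, which is the factorization block by block.
It also gives
\[
4\,\bT^{(g)}\bS^{(g)}=(\bC^{(g)})^2\bC_m^{-1/2}-\bC_m^{1/2},\qquad
2(\bS^{(g)})^2+2(\bT^{(g)})^2=(\bC^{(g)})^2\bC_m^{-1/2}+\bC_m^{1/2}.
\]
These sum over $g$ to $\mathbf 0$ and $2m\bC_m^{1/2}$, so $\sum_g\|\bS^{(g)}\|^2\le m\tr\bC_m^{1/2}\le md/\delta$.
The remaining bounds follow entrywise from $\bC^{(g)}_{aa}\ge0$ and \eqref{eq:model}.
\end{proof}

The next lemma carries the whole perturbation argument. Its matrices are arbitrary.

\begin{lemma}\label{lem:det}
Let $\bA=\bL_S\bL_S^\top-\bL_T\bL_T^\top+\bE$ be symmetric, where $\bL_S$ has $d$ columns and $d$-th singular value $\sigma>0$.
Let $\bY=\mathrm{ASE}(\bA,d)\bW$, where $\bW$ is orthogonal and $\bY^\top\bL_S$ is symmetric positive semidefinite.
Put $\bR=\bY-\bL_S$ and $\eta=4\sqrt d\,\|\bE\|+3\|\bL_T^\top\bL_S\|_F$. Then
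\begin{gather}
\|\bR\|_F\le\eta/\sigma,\qquad\|\bL_T^\top\bY\|_F\le\eta,\label{eq:global}\\
\bR\,\bY^\top\bY=\bE\bL_S+\bE\bR-\bL_S\bR^\top\bY-\bL_T\bL_T^\top\bY.\label{eq:identity}
\end{gather}
If $\eta\le\sigma^2/2$, then also
\begin{equation}\label{eq:rows}
\|\bR\|_{2,\infty}\le\frac4{\sigma^2}\Big[\|\bE\bL_S\|_{2,\infty}+\eta\Big(\frac{\|\bE\|_{2,\infty}}{\sigma}+\|\bL_S\|_{2,\infty}+\|\bL_T\|_{2,\infty}\Big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
By (F1), $\bY\bY^\top$ is a nearest matrix to $\bA$ in Frobenius norm among positive semidefinite matrices of rank at most $d$.
So $\|\bA-\bY\bY^\top\|_F^2\le\|\bA-\bL_S\bL_S^\top\|_F^2$.
With $\bD=\bY\bY^\top-\bL_S\bL_S^\top$ and the trace inner product, this reads
\[
\|\bD\|_F^2\le2\langle\bE-\bL_T\bL_T^\top,\bD\rangle=2\langle\bE,\bD\rangle-2\|\bL_T^\top\bY\|_F^2+2\|\bL_T^\top\bL_S\|_F^2.
\]
The unknown term $\|\bL_T^\top\bY\|_F^2$ has a negative sign, so it can be moved to the left.
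As $\bD$ has rank at most $2d$, we have $2\langle\bE,\bD\rangle\le2\sqrt{2d}\,\|\bE\|\|\bD\|_F\le\frac12\|\bD\|_F^2+4d\|\bE\|^2$. Hence
\begin{equation}\label{eq:basic}
2\|\bD\|_F^2+8\|\bL_T^\top\bY\|_F^2\le16d\|\bE\|^2+8\|\bL_T^\top\bL_S\|_F^2\le\eta^2.
\end{equation}

Next let $\bG=\bY+\bL_S$, so that $2\bD=\bG\bR^\top+\bR\bG^\top$.
By the choice of $\bW$, the matrix $\bG^\top\bR=\bY^\top\bY-\bL_S^\top\bL_S$ is symmetric, and $\bG^\top\bG\succeq\bL_S^\top\bL_S\succeq\sigma^2\bI$. Therefore
\[
2\|\bD\|_F^2=\tr(\bR\bG^\top\bG\bR^\top)+\tr\big((\bG^\top\bR)^2\big)\ge\sigma^2\|\bR\|_F^2.
\]
Together with \eqref{eq:basic}, this proves \eqref{eq:global}.

The eigenvalue equation can be written as $\bY\bY^\top\bY=\bA\bY$, a form that is unaffected by $\bW$.
Substituting for $\bA$ and subtracting $\bL_S\bY^\top\bY$ gives \eqref{eq:identity}.
If $\eta\le\sigma^2/2$, then $\|\bR\|\le\sigma/2$, so the singular values of $\bY$ are at least $\sigma/2$.
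Thus $\|(\bY^\top\bY)^{-1}\|\le4/\sigma^2$ and $\|\bY(\bY^\top\bY)^{-1}\|\le2/\sigma$.
Multiplying \eqref{eq:identity} on the right by $(\bY^\top\bY)^{-1}$ and applying \eqref{eq:global} term by term gives \eqref{eq:rows}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Equation \eqref{eq:bias} restates the definition of $\bR$.
We may assume $nm\ge2$, since otherwise the probability statement is empty.
Put $\ell=\log nm\ge\log2$ and $\varepsilon=\sqrt{\ell/n}$.
By Lemma~\ref{lem:conc} below, with high probability $\|\bX^\top\bX-n\Delta\|$, $\|\bE^{(g)}\bX\|_{2,\infty}$ and $\|\bE^{(g)}\|$ are at most $Cn\varepsilon$ for all $g$.
We work on this event.

Since $\Delta$ is diagonal, Lemma~\ref{lem:factor} gives $\sum_g\bT^{(g)}\Delta\bS^{(g)}=\mathbf 0$, and so
\[
\bL_T^\top\bL_S=\sum_g\bT^{(g)}(\bX^\top\bX-n\Delta)\bS^{(g)}.
\]
Also $\|\bE\|\le m\max_g\|\bE^{(g)}\|$, and the $g$-th block of $\bE\bL_S$ is $\frac12\sum_k(\bE^{(g)}+\bE^{(k)})\bX\bS^{(k)}$.
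Both $\sum_k\|\bS^{(k)}\|^2$ and, by Cauchy--Schwarz, $\sum_k\|\bS^{(k)}\|$ are at most $Cm$.
In the notation of Lemma~\ref{lem:det} with $\bA=\tilde\bA$, it follows that
\[
\eta+\|\bE\bL_S\|_{2,\infty}\le Cnm\varepsilon.
\]

Suppose that $\varepsilon\le c\gamma$, so that also $\varepsilon\le c/\delta$.
For $c$ small enough we have $\bX^\top\bX\succeq\frac12n\delta\bI$, and then
\[
\sigma^2=\lambda_{\min}\Big(\sum_g\bS^{(g)}\bX^\top\bX\bS^{(g)}\Big)\ge\frac{\delta nm\gamma}8\ge2\eta.
\]
The entries of $\bE$ lie in $[-1,1]$, so $\|\bE\|_{2,\infty}/\sigma\le\sqrt{nm}/\sigma\le C\gamma^{-1/2}$.
By Lemma~\ref{lem:factor}, the rows of $\bL_S$ and $\bL_T$ also have norm at most $C\gamma^{-1/2}$.
Now \eqref{eq:rows} and \eqref{eq:model} give
\[
\|\bR\|_{2,\infty}\le\frac{C\varepsilon}{\gamma}\,(1+\gamma^{-1/2})\le C\gamma^{-3/2}\varepsilon\le C_0m^{3/4}\varepsilon.
\]
This is \eqref{eq:sharp}, and it implies \eqref{eq:rate}.

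If instead $\varepsilon>c\gamma$, then $n\le C_0m\ell$ by \eqref{eq:model}, and a crude bound suffices.
In terms of the eigenpairs of $\tilde\bA$, Cauchy--Schwarz gives
\[
\|\bY_h\|^2\le\sum_a|\lambda_a|(\bu_a)_h^2\le\Big(\sum_a\lambda_a^2(\bu_a)_h^2\Big)^{1/2}=\|\tilde\bA_h\|\le\sqrt{nm}.
\]
Since $\|\bL_S\|_{2,\infty}\le C_0m^{1/4}$, we get $\|\bR\|_{2,\infty}\le C_0(nm)^{1/4}\le C_0m\ell^{3/4}/\sqrt n$, which again implies \eqref{eq:rate}.
\end{proof}

It remains to check the three concentration bounds.

\begin{lemma}\label{lem:conc}
Let $nm\ge2$ and $\ell=\log nm$. With high probability, for all $g\in[m]$,
\[
\|\bX^\top\bX-n\Delta\|\le C\sqrt{n\ell},\qquad\|\bE^{(g)}\bX\|_{2,\infty}\le C\sqrt{n\ell},\qquad\|\bE^{(g)}\|\le C\sqrt{n+\ell}\le C\sqrt{n\ell}.
\]
\end{lemma}

\begin{proof}
Each entry of $\bX^\top\bX-n\Delta$ is a sum of at most $n$ independent centered variables with ranges of length at most $2$.
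Given $\bX$, so is each entry of $\bE^{(g)}\bX$, apart from one term of size at most $1$ coming from the diagonal of $\bE^{(g)}$.
By (F2), each of these $d^2+nmd$ entries exceeds $1+t\sqrt n$ in absolute value with probability at most $2e^{-t^2/2}$.
Taking $t=C\sqrt\ell$ gives the first two bounds, with failure probability at most $(nm)^{-2}/2$.

For a unit vector $\bu$, the form $\bu^\top\bE^{(g)}\bu$ differs by at most $1$ from $\sum_{i<j}2u_iu_j\bE^{(g)}_{ij}$, and $\sum_{i<j}(2u_iu_j)^2\le2$.
By (F2), applied given $\bX$, and (F3),
\[
\prob\big[\max_g\|\bE^{(g)}\|>2+2t\big]\le2m\,9^ne^{-t^2}.
\]
For $t=C\sqrt{n+\ell}$ this is at most $(nm)^{-2}/2$.
\end{proof}

\section{Second Moment}\label{app:second}

In this appendix all parameters other than $n$ are fixed, and $h=n(g-1)+i$.
The symbol $O_P$ denotes order in probability. Define
\[
\xi_j=\frac12\Delta_S^{-1}\sum_k\big(\bE^{(g)}_{ij}+\bE^{(k)}_{ij}\big)\bS^{(k)}\bX_j,\qquad
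\zeta_j=-(\Gamma\circ\bX_j\bX_j^\top)^\top\bT^{(g)}\bX_i.
\]

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Lemma~\ref{lem:expand} below shows that $\sqrt n(\bN_h,\bM_h)=n^{-1/2}\sum_{j\ne i}(\xi_j,\zeta_j)+O_P(n^{-1/2})$.
Given $\bX_i=\by$, the pairs $(\xi_j,\zeta_j)$ with $j\ne i$ are bounded and i.i.d.
By Lemma~\ref{lem:factor} the diagonal of $\Gamma$ is zero, so $\Gamma\circ\Delta=\mathbf 0$.
Thus $\zeta_j$ is centered, with covariance $\Sigma^{(M)}_g(\by)$.

Since $\E[\xi_j\mid\bX]=\mathbf 0$, the vector $\xi_j$ is centered and uncorrelated with $\zeta_j$.
In $2\Delta_S\xi_j$, the coefficient of $\bE^{(g)}_{ij}\bX_j$ is $\bS^{(g)}+m\bar\bS$, and that of $\bE^{(k)}_{ij}\bX_j$ is $\bS^{(k)}$ for $k\ne g$.
The vectors $\bE^{(k)}_{ij}\bX_j$, $k\in[m]$, are uncorrelated with covariances $\tilde\Sigma_k(\by)$, so $\xi_j$ has covariance $\Sigma^{(N)}_g(\by)$.
Apply the multivariate central limit theorem given $\bX_i=\by$, integrate over $\by$ by dominated convergence, and remove the remainder by Slutsky's theorem.
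\end{proof}

\begin{lemma}\label{lem:expand}
We have $n\bR_h=\sum_{j\ne i}(\xi_j+\zeta_j)+O_P(1)$ and $n\bM_h=\sum_{j\ne i}\zeta_j+O_P(1)$.
\end{lemma}

\begin{proof}
We first record some orders of magnitude.
Lemma~\ref{lem:conc} gives $\|\bE\|=O_P(\sqrt n)$.
Chebyshev's inequality gives $\bX^\top\bX=n\Delta+O_P(\sqrt n)$.
It also gives $\bX^\top\bE^{(k)}\bX=O_P(n)$: given $\bX$, each entry is a sum of $\binom n2$ independent bounded centered terms and a diagonal part of size at most $n$.
Hence $\bL_S^\top\bL_S$, $\bL_T^\top\bL_T$ and $\bL_T^\top\bL_S$ are within $O_P(\sqrt n)$ of $n\Delta_S$, $n\Delta_T$ and $\mathbf 0$, while $\bL_S^\top\bE\bL_S$ and $\bL_T^\top\bE\bL_S$ are $O_P(n)$.
Since $\Delta_S\succ0$, \eqref{eq:global} yields $\|\bR\|_F=O_P(1)$ and
\[
\bY^\top\bY=n\Delta_S+O_P(\sqrt n),\qquad \bK:=\bR^\top\bY=O_P(\sqrt n),\qquad \bB:=\bL_T^\top\bY=O_P(\sqrt n).
\]
The matrix $\bK=\bY^\top\bY-\bL_S^\top\bY$ is symmetric.

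If $z_1,\dots,z_n\ge0$ are exchangeable, then $\prob[z_i>t\sum_jz_j/n]\le1/t$, because at most $n/t$ indices can satisfy the inequality.
Relabeling the vertices shows that, within each block, the rows of $\bE\bL_S$, $\bE\bL_T$ and $\bE^2\bL_S$ are exchangeable.
These matrices have Frobenius norms $O_P(n)$, $O_P(n)$ and $O_P(n^{3/2})$.
Taking the $z_j$ to be squared row norms, we get
\[
(\bE\bL_S)_h=O_P(\sqrt n),\qquad(\bE\bL_T)_h=O_P(\sqrt n),\qquad(\bE^2\bL_S)_h=O_P(n).
\]

Now multiply \eqref{eq:identity} on the left by $\bV^\top/n$, where $\bV$ is $\bL_S$, $\bL_T$ or the $h$-th column of $\bE$.
In each case $\|\bV\|=O_P(\sqrt n)$ and $\bV^\top\bE\bL_S=O_P(n)$, so
\[
\bV^\top\bR\,\Delta_S+n^{-1}\bV^\top\bL_S\,\bK+n^{-1}\bV^\top\bL_T\,\bB=O_P(1).
\]
Since $\bL_S^\top\bR=\bK-\bR^\top\bR$ and $\bL_T^\top\bR=\bB-\bL_T^\top\bL_S$, the three choices give
\[
\bK\Delta_S+\Delta_S\bK=O_P(1),\qquad
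\bB\Delta_S+\Delta_T\bB=\bL_T^\top\bL_S\Delta_S+O_P(1),\qquad
(\bE\bR)_h=O_P(1).
\]
The matrices $\Delta_S\succ0$ and $\Delta_T\succeq0$ are diagonal, so the first two equations can be solved entry by entry.
As $(\bL_T^\top\bL_S)_{ab}=(\bX^\top\bX)_{ab}\sum_k\bT^{(k)}_{aa}\bS^{(k)}_{bb}$, we obtain
\[
\bK=O_P(1),\qquad\bB=(\Gamma\circ\bX^\top\bX)\Delta_S+O_P(1).
\]

Row $h$ of \eqref{eq:identity} therefore reads $\bY^\top\bY\,\bR_h=(\bE\bL_S)_h-\bB^\top\bT^{(g)}\bX_i+O_P(1)$.
The right side is $O_P(\sqrt n)$, and $n(\bY^\top\bY)^{-1}=\Delta_S^{-1}+O_P(n^{-1/2})$. Hence
\[
n\bR_h=\Delta_S^{-1}(\bE\bL_S)_h-(\Gamma\circ\bX^\top\bX)^\top\bT^{(g)}\bX_i+O_P(1)=\sum_{j=1}^n(\xi_j+\zeta_j)+O_P(1).
\]
The term $j=i$ is bounded, which proves the first claim.
The same argument with $\tilde\bP$ in place of $\tilde\bA$, that is, with $\bE=\mathbf 0$, proves the second.
\end{proof}

\end{document}
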